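# Bottlenecks for Multiscale Markov Decision Problems: Existence, Conditioning, and Near-Optimal Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressing a Markov decision process (MDP) onto a set of bottleneck states is meant to replace one ill-conditioned problem by well-conditioned local problems and a small, well-conditioned coarse problem. We ask whether such bottlenecks always exist, and whether nearly the best ones can be found. The answer is yes for every MDP and every policy, with no assumption of geometry, reversibility or separation of time scales. Given a time scale $t$, a randomized polynomial-time algorithm returns a set that is reached from every state in expected time $O(t)$. This set is no larger than any set reached in expected time $t$. Its coarse problem is, up to an absolute constant, as well conditioned as that of any such set. In particular, choosing $k$ states to minimize the worst expected hitting time has a constant-factor approximation on arbitrary directed chains. For horizon $H$ we obtain a nested hierarchy of depth $\lfloor\log_2H\rfloor+1$ in which every level has bounded condition number and nearly minimal size. Examples show the limits of these results.

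## 1 Introduction

Hierarchical methods for sequential decision making reduce a problem to its behavior on a distinguished set of states. In much of the theory this set is supplied in advance (Hauskrecht et al., 1998; Parr, 1998). Bouvrie and Maggioni (2012) make its discovery part of the method. They find bottleneck states by spectral partitioning, compress the MDP onto them, and repeat. One of the two benefits they identify is *conditioning*: the chain should reach a bottleneck quickly, and the compressed chain should need few steps. They support this by the geometry of well-clustered statespaces and by experiments.

The requirements pull in different directions. Adding bottlenecks shortens the local problems, but it enlarges the coarse problem and lengthens its horizon. This paper asks whether a good compromise is a property of special problems or of all of them, and whether it can be computed. There are two main results.

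- At every time scale, one set of bottlenecks is simultaneously as small as possible and, up to a constant, as well conditioned as possible. The price is a constant factor in the time scale. The set can be found in polynomial time (Theorem 2).
- Every policy of every MDP has a nested hierarchy of bottlenecks whose depth is logarithmic in the horizon, with bounded condition number and nearly minimal size at each level (Theorem 10).

All constants are independent of the number of states, the discount factors and the transition probabilities.

The first result contains a constant-factor approximation for choosing $k$ states that minimize the largest expected hitting time. This resembles the asymmetric $k$-center problem, for which no constant factor is possible unless P = NP (Chuzhoy et al., 2005). Markov chains behave better because a bottleneck can be relaxed to a killing rate. Good killing rates can be found by convex programming, and we show how to round them with a guarantee for *every* starting state and no logarithmic loss.

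The results concern conditioning and size. We do not claim that the bottlenecks cut the statespace into small clusters, which is impossible with few bottlenecks on an expander. The algorithm is also not a faster way to evaluate a single policy.

Section 2 gives definitions. Section 3 treats one compression step, and Section 4 treats hierarchies, control and transfer. Section 5 contains examples. Related work and open problems follow in Sections 6 and 7. The longer proofs are in the Appendix.

## 2 Background and Preliminaries

### 2.1 Markov Decision Processes and Compression

Consider an MDP on a set $S$ of $n$ states, with transition probabilities $P(s,a,s')$ and discount factors $\Gamma(s,a,s')<1$. A stationary policy $\pi$ determines the matrix
$$W(s,s')=\sum_a\pi(s,a)P(s,a,s')\Gamma(s,a,s').$$
It is nonnegative, with row sums less than one. We regard $W$ as a Markov chain that dies, by moving to an extra state $\dagger$, with the missing probability.

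Put $L=I-W$. The potential operator $L^{-1}$ maps expected one-step rewards to values. The *horizon* $H=\|L^{-1}\|_\infty$ is the largest expected lifetime. It equals $1/(1-\gamma)$ for a uniform discount $\gamma$.

We write $W[U,U']$ for submatrices and $W[U]$ for principal submatrices. The *compression* of $W$ onto a set of bottlenecks $B\subseteq S$ is the chain observed only on $B$:
$$W_B=W[B]+W[B,B^c]\,L[B^c]^{-1}\,W[B^c,B].$$
Its entries are coarse transition probabilities multiplied by coarse discount factors. Compressing onto $B$ and then onto $D\subseteq B$ gives $W_D$.

Bouvrie and Maggioni also confine the first step from a bottleneck to one adjacent cluster. We leave that step unrestricted, so values on $B$ are preserved exactly.

### 2.2 Local and Coarse Horizons

The *local horizon* of $B$ is
$$\tau(B)=\|L[B^c]^{-1}\|_\infty,\qquad \tau(S)=0.$$
It is the largest norm of the potential operator of a cluster interior. Equivalently, it is the largest expected time to reach $B\cup\{\dagger\}$.

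A self-loop in the coarse problem is removed by one division. We therefore set
$$\widehat W_B(b,b')=\frac{W_B(b,b')}{1-W_B(b,b)}\quad(b'\ne b),\qquad \widehat W_B(b,b)=0.$$
This normalization is necessary. Without it, a state with a self-loop of weight $\gamma$ would have horizon $1/(1-\gamma)$ whether or not it was a bottleneck.

For $D\subseteq B$ define
$$\kappa(B,D)=\big\|(I-\widehat W_B[B\setminus D])^{-1}\big\|_\infty,\qquad h(B)=\kappa(B,\emptyset),$$
with $\kappa(B,B)=0$. We call $h(B)$ the *coarse horizon*. The number $\kappa(B,D)$ governs the coarse problem on $B$ once the values on $D$ are known. That system has $\ell_\infty$ condition number between $\kappa(B,D)$ and $2\kappa(B,D)$.

A *$B$-run* begins when the chain enters a bottleneck different from the last one visited, or enters $B$ for the first time. It lasts until the next run begins or the chain dies. Then $\kappa(B,D)$ is the maximum, over starting states, of the expected number of $B$-runs begun before $D$ is reached.

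### 2.3 Notation

We run the chain $X$ in continuous time, with steps at rate one. This changes neither expected hitting times nor numbers of runs. Let $\sigma_B$ be the hitting time of $B\cup\{\dagger\}$. Let $e_T$ be an independent exponential clock with mean $T$, and set
$$\phi_B^T(s)=\mathbb P_s(\sigma_B\le e_T).$$
This function increases with $B$ and equals one on $B$. The union bound, the strong Markov property, and $1-e^{-x}\le x$ give, respectively,
$$\phi^T_{A\cup B}\le\phi^T_A+\phi^T_B,\qquad
\phi^T_B\ge p\text{ on }A\ \Rightarrow\ \phi^T_B\ge p\,\phi^T_A,\qquad
1-\phi_B^T(s)\le \frac{\mathbb E_s\sigma_B}{T}. \tag{1}$$

We will also stop the chain on a set $N$ and kill it at rate $q_z\ge0$ while it is at $z\notin N$. With $Q=\operatorname{diag}(q)$, its largest expected lifetime is
$$\tau(N,q)=\|(L[N^c]+Q)^{-1}\|_\infty .$$
The entries of this inverse are expected occupation times, so they decrease under further stopping or killing.

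**Lemma 1.** *Suppose that, from every point of $A$, the stopped and killed chain ends before $e_T$ with probability at least $p$. Then $\tau(N,q)\le(\tau(A)+T)/p$.*

*Proof.* Wait until the chain reaches $A$, then wait for a clock. This gives $\tau(N,q)\le\tau(A)+T+(1-p)\tau(N,q)$. ∎

Throughout, $C$ denotes an absolute constant.

## 3 Selecting Bottlenecks

**Theorem 2.** *There is a randomized algorithm, running in expected polynomial time, that given $W$ and $t\ge1$ returns a set $B$ with*
$$\tau(B)\le Ct,\qquad h(B)\le H/t .$$
*Moreover, every set $A$ with $\tau(A)\le t$ satisfies*
$$|B|\le|A|,\qquad h(B)\le C\,h(A).$$

Trying $t=1,2,4,\dots$ until the output has at most $k$ states gives the following.

**Corollary 3.** *Given $k<n$, one can find in expected polynomial time a set $B$ with $|B|\le k$,*
$$\tau(B)\le C\min_{|A|\le k}\tau(A),\qquad\text{and}\qquad \tau(B)\,h(B)\le CH .$$

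The construction has three steps.

- *Step 1.* **Represent the traps.** These are states to which the chain keeps returning. Every competing set must spend a bottleneck for each representative.
- *Step 2.* **Relax.** Away from the traps, replace bottlenecks by killing rates.
- *Step 3.* **Round** the rates to a set, and thin the result.

Rounding loses a constant factor in size. Away from traps, that factor can be recovered by allowing more time, and this is why the size bound is exact. We fix
$$T=16t,\qquad M=200,\qquad T'=MT .$$
Propositions 4–7 are proved in the Appendix.

### 3.1 Step 1: Thinning and Traps

Any set can be thinned so that its points are slow to reach one another, while the set remains easy to reach.

**Proposition 4.** *Let $D\subseteq A\subseteq S$, let $u>0$ be a time scale, and let $0<p\le1/4$. One can compute a set $B=\operatorname{Thin}(A,D,u,p)$ with $D\subseteq B\subseteq A$ such that:*

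*(a) $\phi_B^u\ge p^2$ on $A$, and hence $\tau(B)\le(\tau(A)+u)/p^2$.*

*(b) $\phi^u_{B\setminus\{b\}}(b)<2p$ for every $b\in B\setminus D$.*

*(c) For $D'\subseteq D$, the expected number of $B$-runs at points of $B\setminus D$ begun before $\sigma_{D'}$ is at most $2\tau(D')/u$.*

Taking $A=S$, $D=\emptyset$ and $p=1/4$ already shows that the horizon of any chain can be split at any scale:
$$\tau(B)\le16u,\qquad h(B)\le 2H/u .$$

Let $g_z^u=(L+I/u)^{-1}(z,z)$. This is the expected time spent at $z$ before $e_u$, starting from $z$. Call $z$ a *trap* if $g_z^{T'}\ge16g_z^T$, and define
$$Z=\{\text{traps}\},\qquad Y=\operatorname{Thin}(Z,\emptyset,T',1/16),\qquad N=\{s:\phi_Z^{T'}(s)\ge1/2\}.$$
Thus $Y\subseteq Z\subseteq N$. By (1) and Proposition 4(a),
$$\phi_Y^{T'}\ge2^{-9}\quad\text{on }N. \tag{2}$$

**Proposition 5.** *Let $\tau(A)\le t$.*

*(a) There are disjoint sets $A_y\subseteq A\cap N$, one for each $y\in Y$, such that the chain started at $y$ visits $A_y$ before $e_{T'}$ with probability greater than $1/2$. In particular $|A\setminus N|\le|A|-|Y|$.*

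*(b) From any $s\notin N$, the following occurs before $e_{T'}$ with probability at least $1/96$: the chain visits some $c\in A$, and then visits another point of $A$ or dies.*

### 3.2 Step 2: Relaxation to Killing Rates

For an integer $k\ge0$, consider the constraints
$$q\ge0,\qquad \tau(N,q)\le2T',\qquad \sum_{z\notin N}q_zg_z^{T'}\le\frac{16k+1}{M}. \tag{3}$$
The last sum controls the quantity that will determine the number of bottlenecks,
$$d(N,q)=\operatorname{tr}\,Q(L[N^c]+Q)^{-1}.$$

**Proposition 6.** *(a) The solutions of (3) form a convex set. If $\tau(A)\le t$ and $k\ge|A\setminus N|$, this set contains a cube of side $1/(Mn)$ in the coordinates $q_zg_z^{T'}$.*

*(b) Every $q\ge0$ satisfies $d(N,q)\le\big(1+\tau(N,q)/T'\big)\sum_zq_zg_z^{T'}$.*

### 3.3 Step 3: Rounding

**Proposition 7.** *For any set $N$ and any rates $q\ge0$, one can sample a set $F\subseteq N^c$ with $\mathbb E|F|\le2d(N,q)$ such that, for every outcome,*
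$$\max_s\ \mathbb E_s\int_0^{\sigma_{N\cup F}}q(X_v)\,dv\le8. \tag{4}$$
*Consequently $\tau(N\cup F)\le9\,\tau(N,q)$.*

With $N=\emptyset$ and $q\equiv1/u$, this bounds the number of bottlenecks by the spectrum.

**Corollary 8.** *For every $u>0$ there is a set $F$ with $\tau(F)\le8u$ and $|F|\le2\operatorname{tr}(I+uL)^{-1}$.*

> **Algorithm 1: Bottleneck selection.**
> 1. Compute $Z$, $Y$ and $N$.
> 2. For $k=0,1,2,\dots$, search for a solution $q$ of (3) by the ellipsoid method. Stop at the first success.
> 3. Sample $F$ by Proposition 7 until $|F|\le k$. Return $B=\operatorname{Thin}(Y\cup F,\emptyset,T',1/4)$.

### 3.4 Proof of Theorem 2

Fix any $A$ with $\tau(A)\le t$. At least one exists, namely $A=S$.

*Size.* By Proposition 6(a), the second step stops with $k\le|A\setminus N|$. Propositions 6(b) and 7 give
$$\mathbb E|F|\le\frac{6(16k+1)}{200}\le\frac{k+1}2 .$$
Each sample is therefore accepted with probability at least $1/2$. By Proposition 5(a), $|B|\le|Y|+k\le|A|$.

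*Local horizon.* Proposition 7 gives $\tau(N\cup F)\le18T'$. Lemma 1 and (2) then give $\tau(Y\cup F)\le2^9\cdot19\,T'$. By Proposition 4(a), $\tau(B)\le Ct$.

*Coarse horizon.* Proposition 4(c) gives $h(B)\le2H/T'\le H/t$.

It remains to compare $h(B)$ with $h(A)$. If $A$ is empty then so is $B$, so assume $h(A)\ge1$. Divide the lifetime into *periods*: the time before $A$ is first visited, and the $A$-runs. The expected number of periods is at most $1+h(A)$. We will show that, given the past at the start of a period, the expected number of $B$-runs beginning in it is at most $385$.

Call $b\in B$ *passive* for the period if $b\in Y$ and the period is a run at a point of $A_b$. Call the other points of $B$ *active*. The sets $A_y$ are disjoint, so at most one point is passive. Consecutive $B$-runs occur at different points. Hence the number of $B$-runs beginning in the period is at most one plus twice the number of active ones.

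From an active point $b$, the period ends before a fresh clock $e_{T'}$ with probability at least $1/96$. For $b\in Y$ this follows from Proposition 5(a), because a visit to $A_b$ ends the period. Otherwise $b\in F\subseteq N^c$, and it follows from Proposition 5(b).

Start a clock at the first active run. If it rings before the period ends, start a new clock at the next active run, and continue in this way. The expected number of clocks is at most $96$. By Proposition 4(b), each $B$-run outlasts a clock with probability at least $1/2$. So on average at most two runs begin while a given clock is running. The expected number of active runs is thus at most $192$, which proves the bound $385$.

Summing over periods gives $h(B)\le385(1+h(A))\le770\,h(A)$. ∎

### 3.5 Reversible Chains

Suppose $\mu(s)W(s,s')=\mu(s')W(s',s)$ for some positive weights $\mu$, as for a random walk on an undirected graph. The asymptotic convergence of the local problems is then governed by the relaxation time
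$$\theta(B)=1/\lambda_{\min}(L[B^c]),\qquad\theta(S)=0 .$$

**Theorem 9.** *For reversible $W$ and $t\ge1$, one can find in expected polynomial time a set $B$ with $\theta(B)\le Ct$ and $|B|\le|A|$ for every $A$ with $\theta(A)\le t$.*

As in Corollary 3, this gives a constant-factor approximation for choosing $k$ states to maximize $\lambda_{\min}(L[B^c])$. The proof is in Appendix B.

### 3.6 Complexity Analysis

We take the input to be rational. The quantities $\phi$, $g$ and $\tau$ are obtained from linear systems, and $\log H$ is polynomial in the input length.

Each coordinate of $(L[N^c]+Q)^{-1}\mathbf 1$ is convex in $q$ and has an explicit gradient. This provides a separation oracle for (3). The ellipsoid method therefore finds a solution in polynomial time whenever the cube of Proposition 6(a) exists (Grötschel et al., 1988). A search that exceeds this time bound is abandoned.

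Rounding takes $O(\log n)$ rounds in expectation. Each round needs polynomially many determinants.

The constant obtained for $\tau(B)$ in Theorem 2 is about $5\cdot10^8$. We have not tried to optimize it.

## 4 Multiscale Hierarchies

### 4.1 Nested Bottlenecks

Let $k(t)=\min\{|A|:\tau(A)\le t\}$ and $J=\lfloor\log_2H\rfloor+1$.

**Theorem 10.** *One can find in expected polynomial time sets $S=B_0\supseteq B_1\supseteq\dots\supseteq B_J=\emptyset$ such that*
$$\tau(B_j)\le C2^j,\qquad |B_j|\le4k(2^j)\qquad(1\le j\le J),$$
$$\kappa(B_j,B_i)\le C2^{i-j}\qquad(0\le j<i\le J).$$
*If the size bound is not required, a deterministic algorithm gives $\kappa(B_j,B_{j+1})\le64$ for every $j$.*

Keeping equally spaced levels gives, for any $\ell\ge1$, a hierarchy of depth at most $\ell$ with condition number $O(H^{1/\ell})$ at each level.

*Proof.* Apply Corollary 3 with budgets $1,2,4,\dots$, taking $S$ once the budget reaches $n$. Form the increasing sequence of unions of these sets, starting from $\emptyset$. Let $A_j$ be its first member with $\tau(A_j)\le C2^j$, where $C$ is the constant of Corollary 3.

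The sets $A_j$ decrease with $j$. If $k(2^j)=0$, then $A_j$ is empty. Otherwise the last budget used is less than $2k(2^j)$, so $|A_j|\le4k(2^j)$.

Set $B_J=\emptyset$, and for $j=J-1,\dots,1$ set
$$B_j=\operatorname{Thin}(A_j,B_{j+1},2^j,1/4).$$
The size bound is inherited from $A_j$, and Proposition 4(a) bounds $\tau(B_j)$.

Now let $1\le j<i$. Deleting one run from a sequence reduces its number of runs by at most two. Deleting all runs at $B_j\setminus B_{j+1}$ and using Proposition 4(c) gives
$$\kappa(B_j,B_i)\le\kappa(B_{j+1},B_i)+4\tau(B_i)/2^j .$$
Hence $\kappa(B_j,B_i)\le8\tau(B_i)/2^j$. For $j=0$, use $\kappa(S,B_i)\le\tau(B_i)$.

For the last assertion take $A_j=S$. Then $\tau(B_j)\le16\cdot2^j$. Proposition 4(c) gives $\kappa(B_j,B_{j+1})\le64$ for $j\ge1$, and $\kappa(S,B_1)\le32$. ∎

### 4.2 Optimal Control

A hierarchy adapted to an optimal policy $\pi^*$ also governs the nonlinear problems, even if other policies are badly conditioned on it.

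Fix $D\subseteq B$ and any finite pool of policies containing $\pi^*$. A coarse action at $b$ follows a policy $\pi$ from the pool until the next visit to $B$, and earns expected discounted reward $r^\pi_B(b)$. Hold $V=V^*$ on $D$, and on $B\setminus D$ iterate
$$V(b)\leftarrow\max_\pi\Big[\frac{r^\pi_B(b)}{1-W^\pi_B(b,b)}+\sum_{b'}\widehat W_B^\pi(b,b')V(b')\Big].$$

**Proposition 11.** *If initially $V\le V^*$, then $\|V^*-V\|_\infty$ is halved every $\lceil2\kappa\rceil$ sweeps, where $\kappa=\kappa(B,D)$ is computed for $\pi^*$.*

*Proof.* The update is monotone and fixes $V^*$, with the maximum attained by $\pi^*$. Put $K=\widehat W_B^{\pi^*}[B\setminus D]$. After $m$ sweeps,
$$0\le V^*-V_m\le K^m(V^*-V_0).$$
The vectors $K^m\mathbf 1$ decrease with $m$, and their sum is at most $\kappa\mathbf 1$. Hence $\|K^m\|_\infty\le\kappa/(m+1)$. ∎

### 4.3 Transfer Between Tasks

The hierarchy depends only on $W$. Like the potential operator, it can be reused with any rewards as long as the policy is kept.

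For two different policies, a single common compression step may not exist. Take four states with uniform discount $\gamma$. Let one policy swap $1\leftrightarrow2$ and $3\leftrightarrow4$, and let the other cycle through all four states. If $|B|\le1$, the first policy has local horizon $H$. If $|B|\ge2$, the second has coarse horizon at least $1/(1-\gamma^4)\ge H/4$.

Additional levels remove this obstruction.

**Corollary 12.** *Any $m$ policies with horizons at most $H$ share a hierarchy of depth at most $(1+\log_2H)^m$ in which $\kappa(B_j,B_{j+1})\le64$ for every level and every policy.*

*Proof.* Take a hierarchy for the first $m-1$ policies. For each consecutive pair $B\supseteq D$, apply the last assertion of Theorem 10 to $W_B^{\pi_m}[B\setminus D]$, whose horizon is at most $H$. Add $D$ to the resulting sets and insert them between $B$ and $D$.

The bounds for the earlier policies persist. Indeed, $\kappa(B',D')\le\kappa(B,D)$ whenever $D\subseteq D'\subseteq B'\subseteq B$, because passing to a subsequence cannot create runs. ∎

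## 5 Examples

### 5.1 Acyclic Chains

Suppose no state can be visited twice. Runs and visits then coincide, and the strong Markov property gives
$$1+h(B)\le(1+\kappa(B,D))(1+h(D)).$$
Every hierarchy therefore satisfies
$$\prod_j\big(1+\kappa(B_j,B_{j+1})\big)\ge1+H .$$
So the depth $\log H$ and the condition number $H^{1/\ell}$ in Section 4.1 are optimal up to constants on every acyclic chain.

### 5.2 Gridworld

Consider the random walk on a $\sqrt n\times\sqrt n$ torus, with discount at least $1/2$. At the integer frequency $\xi$, the eigenvalue of $L$ is at least a constant times $|\xi|^2/n$. For $t\ge2$, Corollary 8 gives local horizon $O(t)$ with $O(1+n\log t/t)$ bottlenecks. For $t\le n$, cutting the torus into rooms of side $\sqrt t$ uses on the order of $n/\sqrt t$. Good conditioning can thus require far fewer bottlenecks than a partition into rooms.

### 5.3 A Hub with Slow Leaves

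Let a hub move to one of $m$ leaves uniformly at random. Each leaf returns to the hub with probability $1/m$ and otherwise stays in place. Let the discount tend to one.

The hub alone has local horizon $m$, while a single leaf has local horizon at least $m(m-1)$. The set of all leaves has local horizon $1$, while any other set of size $m$ has local horizon at least $m$. A nested pair of sizes $1$ and $m$ therefore loses a factor of at least $m-1$ at one of the two sizes. So the exact budgets of Corollary 3 cannot be kept in a nested hierarchy.

### 5.4 Vertex Cover

On a graph of maximum degree three, put $W(s,s')=\gamma/3$ on each edge. If $B\ne S$ is a vertex cover, then $\tau(B)=\theta(B)=1$. Otherwise both are at least $1/(1-\gamma/3)$.

Vertex cover is NP-hard on these graphs (Garey et al., 1976). Taking $\gamma$ close to one shows that any factor below $3/2$ in Corollary 3 or Theorem 9 is NP-hard to achieve.

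## 6 Related Work

To our knowledge, no earlier method gives a constant-factor guarantee for the worst hitting time with an exact budget, or a comparison with the best possible coarse horizon. The closest work falls into three groups.

### 6.1 Multiscale Decompositions

Fast Laplacian solvers eliminate diagonally dominant blocks of states over $O(\log n)$ levels. This is done for undirected graphs by Kyng et al. (2016), and for directed graphs by Cohen et al. (2018) and Peng and Song (2022). These methods also control sparsity and running time, which we do not. Their levels are not compared with the smallest set for a given time scale.

Diffusion wavelets give $O(\log H)$ levels for policy evaluation (Maggioni and Mahadevan, 2006), but their coarse spaces consist of functions rather than states. Potential-theoretic metastability (Bovier et al., 2002) studies sets that are quickly reached and whose points are slow to reach each other. There a large gap between the two times is a hypothesis. Proposition 4 shows that comparable times can always be achieved.

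### 6.2 Choosing Absorbing States

Avena and Gaudillière (2018) showed that the roots of a random spanning forest have a mean hitting time that does not depend on the starting state. Avena et al. (2020) built a multiresolution analysis on these roots. The mean in their identity includes an average over the random set. Lemma 13 below is a form of their result. Proposition 7 turns it into a bound for a fixed set and all starting states.

Mavroforakis et al. (2015) analyze a greedy method for average hitting times. Their guarantee concerns the decrease in hitting time rather than the time that remains. Fornace and Lindsey (2025) give error bounds for compressing reversible chains onto selected states.

The objective of Theorem 9 is known in network control as the smallest eigenvalue of the grounded Laplacian. Clark et al. (2018) approach it through submodular covering. Wang et al. (2021) prove NP-hardness and give a heuristic.

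### 6.3 Asymmetric Covering

Jinnai et al. (2019) relate the choice of options that minimize planning time to set cover and asymmetric $k$-center.

Two of our ideas come from the combinatorics of directed covering. Thinning adapts the two-pass proof of the theorem of Chvátal and Lovász (1974) that every digraph has an independent set reachable from each vertex in at most two steps. Traps play the role of the center-capturing vertices of Panigrahy and Vishwanathan (1998).

## 7 Discussion

Good multiscale conditioning is available for every policy of every MDP, and it costs essentially nothing in the number of bottlenecks. Geometry determines how many bottlenecks are needed and whether the compressed matrices stay sparse.

Three questions remain open. The best approximation factor lies between $3/2$ and our large constant. An algorithm running in nearly linear time, or using only simulated trajectories, would make the construction useful inside a solver. Finally, we do not know whether the depth in Corollary 12 can be reduced to $O(m\log H)$.

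## Appendix A. Proofs for the Selection Algorithm

### A.1 Thinning: Proof of Proposition 4

Start with $A'=D$. Scan $A\setminus D$ in any order, and add $a$ to $A'$ if currently $\phi^u_{A'}(a)<p$. Then start with $B=D$. Scan $A'\setminus D$ in the reverse order, and add $a$ to $B$ if currently $\phi^u_B(a)<p$.

(a) At the end, $\phi^u_{A'}\ge p$ on $A$ and $\phi^u_B\ge p$ on $A'$. Apply (1), and then Lemma 1.

(b) Let $b\in B\setminus D$. Every other point of $B$ belongs to one of the two sets against which $b$ was tested. Both tests gave a value below $p$, so the union bound applies.

(c) By (b) and (1), a run at $b\in B\setminus D$ has conditional expected duration at least $u/2$. Runs are disjoint in time. Since $D'\subseteq B\setminus\{b\}$, such a run begun before $\sigma_{D'}$ ends by $\sigma_{D'}$. Hence $u/2$ times the expected number of these runs is at most $\tau(D')$. ∎

### A.2 Traps: Proof of Proposition 5

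Couple the clocks by letting $e_T$ be the minimum of $e_{T'}$ and an independent exponential variable of rate $1/T-1/T'$. Then $\mathbb P(e_T=e_{T'})=1/M$.

Let $\rho_z$ be the probability that the chain started at $z$ is at $z$ at some time in $[e_T,e_{T'})$. Splitting the occupation time at $e_T$ gives $g_z^{T'}=g_z^T+\rho_zg_z^{T'}$. Thus
$$\rho_z=1-g_z^T/g_z^{T'}, \tag{5}$$
and $z$ is a trap exactly when $\rho_z\ge15/16$.

(a) Define
$$\psi(c,y)=\mathbb P_c(\sigma_Y<e_{T'},\ X_{\sigma_Y}=y),\qquad A_y=\{c\in A:\psi(c,y)>1/2\}.$$
Since $\sum_y\psi(c,y)\le\phi_Z^{T'}(c)\le1$, these sets are disjoint and lie in $N$.

Start the chain at $y\in Y$, and consider three events.

1. The chain is at $y$ at some time in $[e_T,e_{T'})$. This fails with probability at most $1/16$.
2. There is no such visit before $\sigma_A$. This fails with probability at most $\mathbb P_y(\sigma_A>e_T)\le t/T=1/16$.
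3. We have $\sigma_{Y\setminus\{y\}}>e_{T'}$. This fails with probability less than $1/8$, by Proposition 4(b).

All three hold with probability greater than $3/4$. In that case the chain reaches $A$, the first point of $Y$ it visits from then on is $y$, and this visit occurs before $e_{T'}$. By the strong Markov property, with $\psi(\dagger,y)=0$,
$$\mathbb E_y\big[\mathbf 1\{\sigma_A<e_{T'}\}\,\psi(X_{\sigma_A},y)\big]>3/4 .$$
Let $\alpha=\mathbb P_y(\sigma_A<e_{T'},\ X_{\sigma_A}\in A_y)$. The expectation is at most $\alpha+(1-\alpha)/2$, so $\alpha>1/2$. In particular, each $A_y$ is nonempty.

(b) From $s\notin N$, the event $\sigma_A\le e_{T'}<\sigma_Z$ has probability at least $1/2-t/T'\ge1/3$. On this event the chain reaches some $c\in A\setminus Z$ before the clock rings.

Restart the clocks at $c$. By (5), the chain avoids $c$ throughout $[e_T,e_{T'})$ with probability greater than $1/16$. It avoids all of $A\cup\{\dagger\}$ throughout that interval with probability at most $1/M+t/T'<1/32$. So with probability at least $1/32$, it visits another point of $A$ or dies before $e_{T'}$. The product of the two bounds is $1/96$. ∎

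### A.3 Relaxation: Proof of Proposition 6

(a) The coordinate of $(L[N^c]+Q)^{-1}\mathbf 1$ at $s$ is a sum over paths $s=s_0,\dots,s_m$ in $N^c$ of the terms
$$\prod_{i<m}W(s_i,s_{i+1})\ \prod_{i\le m}\frac1{1+q_{s_i}} .$$
Each nonzero term is log-convex and nonincreasing in $q$. Hence $\tau(N,q)$ is convex and nonincreasing.

Set $q_z=1/(Mg_z^T)$ on $A\setminus N$, and $q_z=0$ elsewhere. In the original chain started at $z$, the time spent at $z$ before $e_T$ is exponential with mean $g_z^T$. Killing at $z$ alone therefore occurs before $e_T$ with probability
$$\frac{q_zg_z^T}{1+q_zg_z^T}=\frac1{M+1}.$$
Further stopping and killing can only end the chain sooner, and on $A\cap N$ it ends at once. By Lemma 1,
$$\tau(N,q)\le(M+1)(t+T)\le2T' .$$

No point outside $N$ is a trap, so $\sum_zq_zg_z^{T'}\le16k/M$. Increasing each coordinate $q_zg_z^{T'}$ by at most $1/(Mn)$ preserves (3).

(b) Let $G=(L[N^c]+Q)^{-1}$ and $G'=(L[N^c]+Q+I/T')^{-1}$. Then $G=G'+GG'/T'$. The expected occupation time of $z$ is largest when starting at $z$, so $G'(s,z)\le G'(z,z)\le g_z^{T'}$. Hence
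$$G(z,z)\le\big(1+\tau(N,q)/T'\big)\,g_z^{T'} .$$
Multiply by $q_z$ and sum. ∎

### A.4 Rounding: Proof of Proposition 7

We first prove the identity of Avena and Gaudillière in the form needed here.

**Lemma 13.** *Let $U\subseteq S$ and let $q\ge0$ on $U$. Choose $F\subseteq U$ with probability*
$$p(F)=\frac{\det L[U\setminus F]\ \prod_{z\in F}q_z}{\det(L[U]+Q)} .$$
*Let $w_F(s)$ be the expected integral of $q$ along the chain from $s$ until it leaves $U\setminus F$. Then, for all $s,z\in U$,*
$$\mathbb P(z\in F)=q_z\,(L[U]+Q)^{-1}(z,z),\qquad \mathbb E\,w_F(s)\le1 .$$

*Proof.* The principal minors of $L$ are positive, by strict diagonal dominance. Expanding the denominator in the variables $q_z$ shows that the weights sum to one. Collecting the terms containing $q_z$ and using Cramer's rule gives the first formula.

For $z\in U\setminus F$, let $a(s,F\cup\{z\},z)$ be the probability that the chain from $s$ first leaves $U\setminus(F\cup\{z\})$ at the point $z$. The expected time spent at $z$ before leaving $U\setminus F$ is
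$$a(s,F\cup\{z\},z)\ \frac{\det L[U\setminus(F\cup\{z\})]}{\det L[U\setminus F]} .$$
Multiply by $p(F)q_z$, sum over $F$ and $z$, and substitute $F'=F\cup\{z\}$:
$$\mathbb E\,w_F(s)=\sum_{F'}p(F')\sum_{z\in F'}a(s,F',z)\le1 . \qquad\blacksquare$$

The same expansion gives all conditional inclusion probabilities as ratios of determinants, so $F$ can be sampled one state at a time.

*Construction.* Put $U_0=N^c$. In round $j=0,1,\dots$, sample $F_j\subseteq U_j$ by Lemma 13 with the rates $2^jq$. Let $w_j(s)$ be the expected integral of the original rates $q$ until the chain leaves $U_j\setminus F_j$. Given the earlier rounds, $\mathbb E\,w_j(s)\le2^{-j}$. Set
$$U_{j+1}=\{s\in U_j: w_j(s)>4\cdot2^{-j}\}.$$
By Markov's inequality, $\mathbb P(s\in U_j)\le4^{-j}$. Stop when $U_j$ is empty, and put $F=\bigcup_jF_j$.

*Size.* Occupation times decrease under further stopping and killing. Hence
$$\mathbb P(z\in F_j)\le4^{-j}\cdot2^jq_z\,(L[N^c]+Q)^{-1}(z,z).$$
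Summing over $z$ and $j$ gives $\mathbb E|F|\le2d(N,q)$.

*The bound (4).* We claim that from $s\in U_j\setminus U_{j+1}$, the expected integral of $q$ before $\sigma_{N\cup F}$ is at most $4\sum_{i\le j}2^{-i}$. Run the chain until it leaves $U_j\setminus F_j$. This contributes at most $4\cdot2^{-j}$. The chain is then in $F_j\cup N\cup\{\dagger\}$, or in $U_i\setminus U_{i+1}$ for some $i<j$. The claim follows by induction on $j$, and it implies (4).

*Local horizon.* Let $U=(N\cup F)^c$ and $G=(L[U]+Q[U])^{-1}$. Then $G\mathbf 1\le\tau(N,q)\mathbf 1$, and (4) says that $L[U]^{-1}Q[U]\mathbf 1\le8\cdot\mathbf 1$. Therefore
$$L[U]^{-1}\mathbf 1=G\mathbf 1+L[U]^{-1}Q[U]\,G\mathbf 1\le9\,\tau(N,q)\mathbf 1 . \qquad\blacksquare$$

## Appendix B. Reversible Chains: Proof of Theorem 9

We work in $\ell_2(\mu)$ and write $\theta(N,q)=1/\lambda_{\min}(L[N^c]+Q)$.

We use Cheeger's inequality for killed chains (Lawler and Sokal, 1988). Let $K$ be a reversible substochastic matrix such that $\sum_{x,y\in E}\mu(x)K(x,y)\le(1-\Phi)\mu(E)$ for every set $E$. Then the largest eigenvalue of $K$ is at most $1-\Phi^2/2$.

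**Lemma 14.** *Under the hypothesis of Lemma 1, $\theta(N,q)\le8u/p^2$, where $u=\max\{T,2\theta(A)/p\}$.*

*Proof.* The matrix $K=(I+u(L[N^c]+Q))^{-1}$ gives the position of the stopped and killed chain at time $e_u$. Split $\sum_{x,y\in E}\mu(x)K(x,y)$ according to whether the path visits $A$.

Paths that avoid $A$ contribute at most $\mu(E)\theta(A)/u\le p\mu(E)/2$, by the spectral bound for $L[A^c]$. Paths that visit $A$ contribute at most $(1-p)\mu(E)$, because the clock is memoryless and $u\ge T$. Cheeger's inequality with $\Phi=p/2$ gives
$$\frac1{1+u/\theta(N,q)}\le1-\frac{p^2}8 ,$$
and so $u/\theta(N,q)\ge p^2/8$. ∎

Run Algorithm 1 with $M=2112$. In (3), replace the constraint on $\tau(N,q)$ by $\theta(N,q)\le32T'$. This is a semidefinite constraint, so it is convex and has a separation oracle. Return $B=Y\cup F$. Let $\theta(A)\le t$. We check the four places where the argument changes.

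*Traps.* In the proof of Proposition 5(a), the hypothesis on $A$ was used only for the second event. If $y\in A$, that event is certain. Otherwise apply (5) to the chain stopped on $A$, and let $\nu$ be the spectral measure of $L[A^c]$ at $y$. This measure is supported on $[1/t,\infty)$, so the failure probability is
$$1-\frac{\int(\lambda+1/T)^{-1}d\nu}{\int(\lambda+1/T')^{-1}d\nu}\le\frac tT .$$
Thus $|A\setminus N|\le|A|-|Y|$ as before.

*Feasibility.* Put $q^0_z=1/g_z^T$ on $A\setminus N$, and $q_z^0=0$ elsewhere. Lemma 14 with $p=1/2$ gives $\theta(N,q^0)\le32T$. Since $L[N^c]+Q^0/M\succeq(L[N^c]+Q^0)/M$, the rates $q^0/M$ satisfy the new constraint. Their cost and the surrounding cube are as in Appendix A.3.

*Size.* For $\lambda\ge1/(32T')$ we have $1/\lambda\le33/(\lambda+1/T')$. By the spectral theorem, every feasible $q$ satisfies $d(N,q)\le33\sum_zq_zg_z^{T'}$. Hence
$$\mathbb E|F|\le\frac{66(16k+1)}M\le\frac{k+1}2,$$
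and $|B|\le|A|$ follows as in Section 3.4.

*Relaxation time.* Let $U=(N\cup F)^c$. By (4), the spectral radius of $L[U]^{-1}Q[U]$ is at most $8$, so $Q[U]\preceq8L[U]$. Therefore $\theta(N\cup F)\le9\,\theta(N,q)\le288T'$. Finally, apply Lemma 14 to the chain stopped on $Y\cup F$, with $N\cup F$ in place of $A$ and with the clock $e_{T'}$. By (2) we may take $p=2^{-9}$, which gives $\theta(B)\le Ct$. ∎

## References

L. Avena and A. Gaudillière. Two applications of random spanning forests. *Journal of Theoretical Probability*, 31, 2018.

L. Avena, F. Castell, A. Gaudillière, and C. Mélot. Intertwining wavelets or multiresolution analysis on graphs through random forests. *Applied and Computational Harmonic Analysis*, 48, 2020.

J. Bouvrie and M. Maggioni. Multiscale Markov decision problems: Compression, solution, and transfer learning. arXiv:1212.1143, 2012.

A. Bovier, M. Eckhoff, V. Gayrard, and M. Klein. Metastability and low lying spectra in reversible Markov chains. *Communications in Mathematical Physics*, 228, 2002.

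J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer, and J. Naor. Asymmetric $k$-center is $\log^*n$-hard to approximate. *Journal of the ACM*, 52, 2005.

V. Chvátal and L. Lovász. Every directed graph has a semi-kernel. In *Hypergraph Seminar*, Lecture Notes in Mathematics 411, 1974.

A. Clark, Q. Hou, L. Bushnell, and R. Poovendran. Maximizing the smallest eigenvalue of a symmetric matrix: A submodular optimization approach. *Automatica*, 95, 2018.

M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. In *FOCS*, 2018.

M. Fornace and M. Lindsey. An approximation theory for Markov chain compression. arXiv preprint, 2025.

M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1, 1976.

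M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

M. Hauskrecht, N. Meuleau, L. P. Kaelbling, T. Dean, and C. Boutilier. Hierarchical solution of Markov decision processes using macro-actions. In *UAI*, 1998.

Y. Jinnai, D. Abel, D. E. Hershkowitz, M. Littman, and G. Konidaris. Finding options that minimize planning time. In *ICML*, 2019.

R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, and D. A. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. In *STOC*, 2016.

G. F. Lawler and A. D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: A generalization of Cheeger's inequality. *Transactions of the AMS*, 309, 1988.

M. Maggioni and S. Mahadevan. Fast direct policy evaluation using multiscale analysis of Markov diffusion processes. In *ICML*, 2006.

C. Mavroforakis, M. Mathioudakis, and A. Gionis. Absorbing random-walk centrality: Theory and algorithms. In *ICDM*, 2015.

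R. Panigrahy and S. Vishwanathan. An $O(\log^*n)$ approximation algorithm for the asymmetric $p$-center problem. *Journal of Algorithms*, 27, 1998.

R. Parr. Flexible decomposition algorithms for weakly coupled Markov decision problems. In *UAI*, 1998.

R. Peng and Z. Song. Sparsified block elimination for directed Laplacians. In *STOC*, 2022.

R. Wang, X. Zhou, W. Li, and Z. Zhang. Maximizing the smallest eigenvalue of grounded Laplacian matrix. arXiv preprint, 2021.
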